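# A dimension-free CLT for sums of i.i.d. random vectors with arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted sums $\theta_1X_1+\dots+\theta_nX_n$ of i.i.d. isotropic random vectors in $\mathbb R^k$ with $\mathbb E\|X_1\|^4\le\delta^4$, for an arbitrary unit vector $\theta$. Up to an absolute factor, the error of normal approximation over convex sets is at most $\delta^4\sum\theta_j^4$ plus the error for the same weighted sum of one-dimensional standardized Poisson variables with parameter of order $\delta^{-4}$. For every $\theta$ we find, up to absolute factors, the best constant in a bound that is linear in $\delta^4$ and valid in all dimensions. It has the same order as in dimension one. In particular, for $n$ divisible by four, weights proportional to $(1,\sqrt2,-1,-\sqrt2,\dots)$ give the error $C\delta^4/n$ in every dimension, with $C$ absolute.

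## 1 Introduction and Main Results

Let $X,X_1,\dots,X_n$ be independent copies of an *isotropic* random vector in $\mathbb R^k$, meaning that $\mathbb EX=0$ and $\operatorname{cov}(X)=I$. Assume that $\mathbb E\|X\|^4\le\delta^4<\infty$, which forces $\delta^2\ge k$. Write $\Phi$ for the standard Gaussian measure and $\mathfrak B$ for the class of convex Borel sets. For $\theta\in S^{n-1}$ put
$$\Delta(\theta,X)=\sup_{B\in\mathfrak B}\Big|\mathbb P\Big(\sum_{j=1}^n\theta_jX_j\in B\Big)-\Phi(B)\Big|,\qquad s_3=\Big|\sum_{j=1}^n\theta_j^3\Big|,\qquad s_4=\sum_{j=1}^n\theta_j^4 .$$

For equal weights, Sazonov [14] proved that $\Delta(\theta,X)\le C(k)\mathbb E\|X\|^3/\sqrt n$. Bentkus [4] obtained $C(k)=400k^{1/4}$, and Fang and Koike [9] gave a fourth-moment bound. Recently Ling [12] and Zhilova [15] removed the factor $k^{1/4}$. For weighted sums, Theorem 1.1 of [15] gives
$$\Delta(\theta,X)\le C\delta^2\sqrt{s_4}\tag{1}$$
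with an absolute constant. Since $s_4\ge1/n$, this bound is never better than $n^{-1/2}$.

Klartag and Sodin [11] discovered that for $k=1$ most weight vectors give the rate $\delta^4/n$. They also found sufficient arithmetic conditions on $\theta$ for this rate, and an explicit vector satisfying them. For further one-dimensional results on typical weights see [5] and [6]. Ayvazyan and Ulyanov [1] carried the first of these results over to $\mathbb R^k$: outside a set of weights of measure $\rho$,
$$\Delta(\theta,X)\le C(k)\ln^2(1/\rho)\,\delta^4/n.\tag{2}$$
In (2) the dependence on $k$ is unspecified, and the set of good weights depends on the law of $X$. No particular weight vector is shown to be good.

In this paper we ask how accurate the multivariate normal approximation is for a *given* $\theta$. The answer is governed by a single family of laws on the line. Let $\xi_\lambda$ be a Poisson variable with mean $\lambda$, centred and divided by $\sqrt\lambda$, so that $\mathbb E\xi_\lambda^4=3+1/\lambda$.

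**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Let $n,k\ge1$ and $\theta\in S^{n-1}$, let $X$ be isotropic in $\mathbb R^k$ with $\mathbb E\|X\|^4\le\delta^4$, and put $\lambda=c_0/\delta^4$. Then*
$$\Delta(\theta,X)\le C\big(\Delta(\theta,\xi_\lambda)+\delta^4s_4\big).\tag{3}$$
*If $\delta^2\max_j|\theta_j|\le1$, then $\Delta(\theta,X)\le C\,\Delta(\theta,\xi_\lambda)$.*

Conversely, let $\delta^4\ge2k(k+2)$. The vector with independent coordinates, the first equal to $\xi_{2/\delta^4}$ and the rest standard normal, has $\mathbb E\|X\|^4\le\delta^4$ and $\Delta(\theta,X)\ge\Delta(\theta,\xi_{2/\delta^4})$. So, if in addition $\delta^2\max|\theta_j|\le1$, the Poisson law is the worst case in every dimension, up to absolute factors in the error and in the parameter.

Our second theorem is two-sided for all weights. Define
$$K_k(\theta)=\sup_X\frac{\Delta(\theta,X)}{\mathbb E\|X\|^4},$$
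where $X$ runs over isotropic vectors in $\mathbb R^k$ with finite fourth moment. Put $d_\theta(r)=\operatorname{dist}(r\theta,\mathbb Z^n)$ and
$$\Lambda(\theta)=\sup\Big\{\frac1{r(1+d_\theta(r))}:\ r>0,\ d_\theta(r)<\frac r{10}\Big\}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every $n\geq 1$ and $\theta\in S^{n-1}$,*
$$c\big(s_3+s_4+\Lambda(\theta)\big)\le K_1(\theta)\le\sup_{k\ge1}K_k(\theta)\le C\big(s_3+s_4+\Lambda(\theta)\big).$$

The conditions in [11, Theorem 1.2] are that, for some $R\ge1$, one has $s_3,s_4\le R/n$ and $d_\theta(r)\ge\frac1{10}\min\{r,n/(Rr)\}$ for $0<r\le n$. They imply $\Lambda(\theta)\le10R/n$. Theorem 2 therefore extends that result to all dimensions with an absolute constant. It also shows that the conditions, in this slightly relaxed form, are necessary.

Recall that $\alpha$ is *badly approximable* if $\inf_{q\in\mathbb N}q\operatorname{dist}(q\alpha,\mathbb Z)>0$.

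**Corollary 1.** *Fix $\alpha>1$. For $n$ divisible by four let*
$$\theta=(1,\alpha,-1,-\alpha,1,\alpha,-1,-\alpha,\dots)\big/\sqrt{n(1+\alpha^2)/2}.$$
*The bound $\Delta(\theta,X)\le C(\alpha)\,\mathbb E\|X\|^4/n$ holds for all such $n$, all $k$ and all isotropic $X$ if and only if $\alpha$ is badly approximable. In particular, it holds for $\alpha=\sqrt2$.*

Thus weights of only two magnitudes replace the equal-weight bound $\delta^2/\sqrt n$ by its square, in every dimension. No weights do better: by Lemma 7 below, $\Delta(\theta,\xi_\lambda)\ge c\min\{1,1/(\lambda n)\}$ for every $\theta$.

**Corollary 2.** *Let $0<\rho<1/2$. There is a set $\mathbb Q\subseteq S^{n-1}$ of normalized measure at least $1-\rho$, depending only on $n$ and $\rho$, such that*
$$\Delta(\theta,X)\le C\ln^2(1/\rho)\,\mathbb E\|X\|^4/n$$
*for all $\theta\in\mathbb Q$, all $k$ and all isotropic $X$. The constant $C$ is absolute.*

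Theorem 1 also recovers (1), with an unspecified constant, when the classical Berry–Esseen inequality is applied to $\xi_\lambda$.

The results of [1] and [15] allow summands with different distributions, while ours do not. For prescribed weights this restriction is essential. Suppose that $h/2\le|\theta_j|\le h$ for all $j$. Symmetric variables $X_j\in\{0,\pm h/|\theta_j|\}$ of variance one have $\mathbb EX_j^4\le4$. Their weighted sum lies in $h\mathbb Z$, so the error is at least $c/\sqrt n$.

The term $\delta^4s_4$ in (3) cannot always be dropped. Let $\theta_1^2=k^{-1/4}$, let the other weights be equal, and let $n\to\infty$. For every law on the line the limiting error is $O(k^{-1/4})$. Now let $X$ be $0$ or $N(0,2I)$ with equal probabilities. The limit law is an even mixture of the laws $N(0,(1\pm k^{-1/4})I)$, and a centred ball shows that the error stays bounded away from zero as $k\to\infty$.

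The proof begins, as in Zhilova [15], by exchanging each summand with an independent copy. This produces a conditional Rademacher sum, which is then smoothed with a covariance matrix adapted to the summands. Direction-dependent smoothing is also central in Ling [12]. The errors in those arguments have the size of (1), so the arithmetic of $\theta$ has to be reached in another way. We use a pointwise local limit theorem at all smoothing scales (Lemmas 2 and 3), together with a boundary lemma valid at every point (Lemma 1). The Brascamp–Lieb inequality then reduces the resulting Fourier integral to dimension one with no loss depending on $k$ (Lemma 5). Applying that inequality to Fourier integrals is an idea of Ball [2].

## 2 Notation and auxiliary results

*Notation.* The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants. We write $\Phi_H$ for the centred Gaussian measure with covariance $H$, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm of a tensor. A set $B\in\mathfrak B$ has closed convex subsets and open convex supersets whose measures under a given nondegenerate Gaussian law are arbitrarily close to that of $B$. Hence it suffices to test closed convex sets, and the distance over $\mathfrak B$ to such a law is lower semicontinuous under weak convergence.

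The weights enter through
$$G(r)=\sum_{j=1}^n\sin^2(\theta_jr),\qquad \mathcal A(M)=\sup_{R>0}\frac1R\int_0^R\big(e^{-G(r)/M}-e^{-r^2/M}\big)\,dr\qquad(M>0).$$
The integrand is nonnegative, the function $\sqrt G$ is $1$-Lipschitz, and
$$c\sum_j\min\{\theta_j^2r^2,\theta_j^4r^4\}\le r^2-G(r)\le s_4r^4/3.\tag{4}$$
We also put
$$\omega(b)=\sin^2b-\tfrac12\sin^4b,\qquad F(r)=\sum_{j=1}^n\big(1-e^{-\omega(\theta_jr)/2}\big).$$
We have $\frac12\sin^2b\le\omega(b)\le\min\{\sin^2b,\frac12\}$ and $\omega(b)\ge b^2-\frac56b^4$. Together with $1-e^{-x}\ge x-x^2/2$ this gives
$$F(r)\ge G(r)/5,\qquad F(r)\ge r^2/2-s_4r^4.\tag{5}$$

A positive definite matrix $\Gamma$ is called *admissible* if its $i$-th largest eigenvalue is at most $i^{-3/4}$ for every $i$.

**Lemma 1.** *Let $\Gamma$ be admissible, $0<\varepsilon\le1$ and $\eta\sim\Phi_{\varepsilon^2\Gamma}$. For every nonempty closed convex set $B$ there is a Borel set $N$ such that*
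$$\mathbb P\big(1_B(x+\eta)\ne1_B(x)\big)\le2\,\mathbb P(x+\eta\in N)\quad\text{for every }x\in\mathbb R^k,\tag{6}$$
*and $\Phi_H(N)\le C\varepsilon$ for every $H\ge I/8$.*

*Proof.* Change coordinates linearly so that $\eta$ is standard Gaussian, with density $\varphi$. Let $\pi(y)$ be the point of $B$ nearest to $y$, and put $u(y)=y-\pi(y)$ and $d=\|u\|$. The map $u$ is $1$-Lipschitz and is the gradient of the convex function $d^2/2$. Its derivative $T$ therefore exists almost everywhere and satisfies $0\le T\le I$. Outside $B$ we have $Tu=u$, so $\operatorname{tr}T\ge1$ there. Put $T=0$ where the derivative does not exist, and define
$$N=\{0<d\le2\}\cup\{d>2,\ \operatorname{tr}T>d^2/4\}.$$

Let $x\notin B$. Then $p=\mathbb P(x+\eta\in B)\le1/2$, and we may assume $p>0$. Denote by $\Psi$ the normal distribution function. The Gaussian isoperimetric inequality [7] gives
$$\mathbb P(d(x+\eta)\le2)\ge\Psi(\Psi^{-1}(p)+2)\ge\tfrac32p,$$
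because $\Psi(a+2)/\Psi(a)$ decreases in $a$ by log-concavity. This proves (6) for $x\notin B$.

Let $x\in B$. The map $\tau(y)=y-u(y)/2$ is Lipschitz and injective, and it sends $B^c$ into $B^c$. Its Jacobian satisfies $\det(I-T/2)\ge2^{-\operatorname{tr}T}$. Convexity gives $\langle y-x,u(y)\rangle\ge d(y)^2$, and so
$$\varphi(\tau(y)-x)\ge e^{3d(y)^2/8}\varphi(y-x).$$
By the change of variables formula,
$$\mathbb P(x+\eta\notin B)\ge\int_{B^c}e^{3d^2/8}\,2^{-\operatorname{tr}T}\varphi(y-x)\,dy .$$
On $B^c\setminus N$ the factor in front of $\varphi$ is at least $e^{3/2}/2>2$. Hence $B^c\setminus N$ carries at most half of the probability of $B^c$, which proves (6).

In the new coordinates $\Phi_H$ is the law of a centred Gaussian vector $y$ with inverse covariance $\varepsilon^2\Gamma^{1/2}H^{-1}\Gamma^{1/2}$. The eigenvalues of this matrix satisfy $a_i\le8\varepsilon^2i^{-3/4}$. Work in its eigenbasis, and let $\Pi_m$ be the projection onto the coordinates $i>m$.

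For a compactly supported Lipschitz function $\chi\ge0$ on $[0,\infty)$, put $g(y)=\int_0^{d(y)}t\chi(t)\,dt$. The gradient $\nabla g=\chi(d)u$ is bounded and Lipschitz. Two integrations by parts give
$$\mathbb E\operatorname{tr}(\Pi_m\nabla^2g)=\mathbb E\,g(y)\sum_{i>m}(a_i^2y_i^2-a_i)\le\|g\|_\infty\Big(2\sum_{i>m}a_i^2\Big)^{1/2}\le\frac{C\varepsilon^2\|g\|_\infty}{(m+1)^{1/4}}.\tag{7}$$
Almost everywhere on $B$ we have $\nabla^2g=0$, while almost everywhere outside $B$
$$\operatorname{tr}(\Pi_m\nabla^2g)=\chi(d)\operatorname{tr}(\Pi_mT)+\chi'(d)\|\Pi_mu\|^2/d .$$

First take $m=0$ and $0<r\le1/\varepsilon$. Let $\psi(t)=t\chi(t)$ equal $t$ on $[0,r]$, decrease linearly to zero on $[r,r+1/\varepsilon]$, and vanish afterwards. Then $\|g\|_\infty\le r/\varepsilon$, and $\operatorname{tr}\nabla^2g\ge\psi'(d)$ outside $B$. Thus (7) yields
$$\mathbb P(0<d\le r)\le C\varepsilon r.\tag{8}$$
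This anisotropic form of Ball's perimeter bound [3] is trivially true for $r>1/\varepsilon$ as well.

Next take $r=2^l$ with $l\ge1$, and $m=\lfloor r^2/8\rfloor$. Let $\chi$ equal $1$ on $[r,2r]$, vanish outside $[r/2,3r]$, and be linear in between. On $N\cap\{r<d\le2r\}$ we have $\operatorname{tr}(\Pi_mT)\ge\operatorname{tr}T-m\ge r^2/8$. Since $t|\chi'(t)|\le3$ and $\|g\|_\infty\le5r^2$, (7) gives
$$\frac{r^2}8\,\mathbb P\big(N\cap\{r<d\le2r\}\big)\le3\,\mathbb P(0<d\le3r)+C\varepsilon^2r^{3/2}.$$
By (8), the probability on the left is at most $C\varepsilon r^{-1/2}$. Summing over $l$ and adding (8) with $r=2$ completes the proof. ∎

In the next two lemmas $\Gamma$ is admissible, and $v_1,\dots,v_n\in\mathbb R^k$ are fixed vectors with $V=\sum v_jv_j^T\ge I/8$. Let $R=\sum e_jv_j$, where the $e_j$ are independent symmetric signs. For $0<\varepsilon\le1$ put
$$\ell=\sum_j\|v_j\|^4,\qquad H_\varepsilon=V+\varepsilon^2\Gamma,\qquad m(t)=\exp\Big(-\frac12\sum_j\omega(\langle v_j,t\rangle)\Big),$$
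$$J_\varepsilon=\frac{(\det H_\varepsilon)^{1/2}}{(2\pi)^{k/2}}\int m(t)\,e^{-\varepsilon^2\langle\Gamma t,t\rangle/2}\,dt.\tag{9}$$
We have $m(t)\ge e^{-\langle Vt,t\rangle/2}$, and replacing $m(t)$ by this lower bound turns (9) into $1$. Hence $J_\varepsilon\ge1$. Let $p_\varepsilon$ be the density of $R+\eta$, where $\eta\sim\Phi_{\varepsilon^2\Gamma}$ is independent of $R$. Let $q_\varepsilon$ be the density of $\Phi_{H_\varepsilon}$.

**Lemma 2.** *For every Borel function $f:\mathbb R^k\to[0,1]$,*
$$\int f\,|p_\varepsilon-q_\varepsilon|\le C\Big((J_\varepsilon-1)\int fq_\varepsilon+\ell\Big(\int fq_\varepsilon\Big)^{1/2}+\ell^2\Big).$$

*Proof.* We omit the index $\varepsilon$. Fix $x$ and put
$$y=H^{-1}x,\qquad a_j=\langle v_j,y\rangle,\qquad b_j=\langle v_j,t\rangle,\qquad z_j=a_j+ib_j,\qquad Q(x)=\sum_ja_j^4 .$$
Fourier inversion for $e^{\langle y,\cdot\rangle}p$ reads
$$p(x)=(2\pi)^{-k}\int e^{-\langle y+it,x\rangle}\,\mathbb Ee^{\langle y+it,R+\eta\rangle}dt.$$
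Since $Hy=x$, it follows that
$$\frac{p(x)}{q(x)}-1=\frac{(\det H)^{1/2}}{(2\pi)^{k/2}}\int\Big(\prod_j\alpha_j-\prod_je^{-b_j^2/2}\Big)e^{-\varepsilon^2\langle\Gamma t,t\rangle/2}dt,\tag{10}$$
where $\alpha_j=\cosh(z_j)\,e^{-z_j^2/2-b_j^2/2}$. Now
$$|\alpha_j|^2=e^{-a_j^2}(\cosh^2a_j-\sin^2b_j)\le1-(1-a_j^2)\sin^2b_j\le\exp\big(a_j^4/2-\omega(b_j)\big).$$
So $|\alpha_j|$ and $e^{-b_j^2/2}$ are both bounded by $\exp(a_j^4/4-\omega(b_j)/2)$, a number which is at least $e^{-1/4}$. Moreover,
$$|\alpha_j-e^{-b_j^2/2}|\le C(a_j^4+b_j^4).$$
This follows from Taylor's formula if $|z_j|\le1$, and from $|\alpha_j|\le1$ otherwise.

Suppose that $Q(x)\le1$. Telescoping the products gives
$$\Big|\prod_j\alpha_j-\prod_je^{-b_j^2/2}\Big|\le C\,m(t)\min\Big\{1,\ Q+\sum_jb_j^4\Big\}.$$
On the other hand, $b^2-\omega(b)\ge c\min\{1,b^4\}$, and therefore
$$m(t)-e^{-\langle Vt,t\rangle/2}\ge c\,m(t)\min\Big\{1,\sum_jb_j^4\Big\}.$$
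Inserting these bounds in (10), we obtain
$$|p(x)/q(x)-1|\le C(QJ+J-1)\le C\big(Q(x)+2(J-1)\big)\qquad\text{if }Q(x)\le1.$$

Under both $p$ and $q$, the eighth moment of $\langle v_j,H^{-1}x\rangle$ is at most the Gaussian one, which is $105\langle H^{-1}v_j,v_j\rangle^4\le C\|v_j\|^8$. By Minkowski's inequality, $\int Q^2(p+q)\le C\ell^2$. It remains to apply the Cauchy–Schwarz inequality on $\{Q\le1\}$ and Chebyshev's inequality on $\{Q>1\}$. ∎

**Lemma 3.** *Let $\varepsilon_i=2^{-i/2}$ for $i\ge0$. For every $0<\sigma\le1$,*
$$\sup_{B\in\mathfrak B}|\mathbb P(R\in B)-\Phi_V(B)|\le C\Big(\ell+\sigma+\sum_{i:\,\varepsilon_i\ge\sigma}\varepsilon_i(J_{\varepsilon_i}-1)\Big).$$

*Proof.* We may assume that $\ell\le1$. Let $i_*$ be the largest index with $\varepsilon_{i_*}\ge\max\{\sigma,\ell\}$. Then $\varepsilon_{i_*}\le2(\sigma+\ell)$ and $(i_*+1)\ell^2\le C\ell$.

Write $p_i,q_i$ for the densities at scale $\varepsilon_i$, and $P_i$ for convolution with $\Phi_{\varepsilon_i^2\Gamma}$. Note that $P_{i-1}=P_iP_i$. Let $\nu$ be the law of $R$ minus $\Phi_V$, so that $\int P_if\,d\nu=\int f(p_i-q_i)$.

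For a nonempty closed convex set $B$ and $h=1_B$ we have
$$h=(h-P_{i_*}h)+\sum_{i=1}^{i_*}P_i(h-P_ih)+P_0h.$$
Lemma 1 provides sets $N_i$ such that $|h-P_ih|\le2P_i1_{N_i}$ everywhere. Consequently,
$$\Big|\int h\,d\nu\Big|\le4\int_{N_{i_*}}q_{i_*}+2\int_{N_{i_*}}|p_{i_*}-q_{i_*}|+\sum_{i=1}^{i_*}\int|h-P_ih|\,|p_i-q_i|+\int|p_0-q_0|.$$
By the same lemma, $\int_{N_i}q_i\le C\varepsilon_i$, and for $i\ge1$
$$\int|h-P_ih|\,q_i\le2\int_{N_i}q_{i-1}\le C\varepsilon_i.$$
By Lemma 2, each integral involving $|p_i-q_i|$ is therefore at most
$$C\big(\varepsilon_i(J_{\varepsilon_i}-1)+\ell\sqrt{\varepsilon_i}+\ell^2\big).$$
Summation over $i$ proves the lemma. ∎

The next lemma is one-dimensional.

**Lemma 4.** *Let $M\ge1$ and suppose that $D=\mathcal A(M)+Ms_4\le1$. Let $\varepsilon>0$, $0<\mu\le M/115$ and $\varepsilon^2(\mu/M)^{3/4}\le w\le1$. Then*
$$\sqrt{\frac{1+w}{2\pi\mu}}\int_{\mathbb R}\exp\Big(-\frac{F(r)+wr^2/2}{\mu}\Big)dr\le1+C\mu\Big(s_4+\frac1M\Big(\frac D\varepsilon\Big)^{12}\Big).$$

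*Proof.* Put $r_0=1/(2\sqrt{s_4})$, so that $r_0\ge\sqrt M/2$. For $|r|\le r_0$, (5) gives $F(r)\ge r^2/4$ and
$$e^{-F(r)/\mu}\le e^{-r^2/(2\mu)}+\mu^{-1}s_4r^4e^{-r^2/(4\mu)}.$$
This range contributes at most $1+C\mu s_4$.

For $r\ge r_0$ we have $e^{-r^2/M}\le4Ms_4$. By the definition of $\mathcal A$,
$$\int_{r_0}^Re^{-G(r)/M}dr\le4DR\qquad(R\ge r_0).\tag{11}$$
Fix $r\ge r_0$. On the interval $[r,r+\sqrt M]\subseteq[r_0,3r]$, the function $G$ does not exceed $2G(r)+2M$. So (11) implies
$$e^{-2G(r)/M}\le CDr/\sqrt M .$$

Put $\kappa=M/\mu\ge115$. By (5), $F/\mu\ge23G/M$, and hence
$$e^{-F(r)/\mu}\le e^{-G(r)/M}\big(CDr/\sqrt M\big)^{11}.$$
Also $w/\mu\ge R_0^{-2}$, where $R_0=\sqrt M/(\varepsilon\kappa^{1/8})$. Split $[r_0,\infty)$ at the multiples of $R_0$ and apply (11) to each piece:
$$\int_{r_0}^\infty e^{-(F(r)+wr^2/2)/\mu}dr\le C\sqrt M\Big(\frac{DR_0}{\sqrt M}\Big)^{12}\sum_{l\ge1}l^{12}e^{-(l-1)^2/2}\le C\sqrt M\,\kappa^{-3/2}\Big(\frac D\varepsilon\Big)^{12}.$$
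The integrand is even and $\mu^{-1/2}\sqrt M\kappa^{-3/2}=\mu/M$, so the assertion follows. ∎

We now return to $X$. Let $X'$ be an independent copy of $X$, and put
$$Y=\tfrac12(X-X')\,1\{\|X-X'\|^2\le16\delta^4\},\qquad U=X-Y,\qquad\bar V=\mathbb EYY^T .$$
By exchangeability, $(U,Y)$ and $(U,-Y)$ have the same law. Thus $U+eY$ has the law of $X$ when $e$ is an independent symmetric sign. Jensen's inequality gives $\mathbb E\|U\|^4\le\delta^4$ and $\mathbb E\|\frac12(X-X')\|^4\le\delta^4$. The truncation therefore removes from the covariance $I/2$ a nonnegative matrix of trace at most $1/4$. We conclude that
$$\|Y\|^2\le4\delta^4,\quad\mathbb E\|Y\|^4\le\delta^4,\quad I/4\le\bar V\le I/2,\quad\mathbb EU=0,\quad\operatorname{cov}(U)=I-\bar V.\tag{12}$$

From now on we use the smoothing matrix
$$\Gamma=\mathbb E\Big(\frac{\|Y\|^2}{4\delta^4}\Big)^{3/4}YY^T .$$
It is positive definite, and it is admissible. Indeed, the event $\|Y\|^2\le4\delta^4/i$ contributes a matrix of norm at most $i^{-3/4}/2$. Its complement contributes a matrix of trace at most $i^{1/4}/4$, whose $i$-th eigenvalue is at most $i^{-3/4}/4$.

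Let $(U_j,Y_j)$ be independent copies of $(U,Y)$ and put $v_j=\theta_jY_j$. The quantities $V$, $\ell$ and $J_\varepsilon$ are now random. With $\Xi=V-\bar V$, we have
$$\mathbb E\ell\le\delta^4s_4,\qquad\mathbb E\|\Xi\|_{HS}^2\le\delta^4s_4.\tag{13}$$

**Lemma 5.** *Let $X$ have finite support, put $M=4000\delta^4$, and suppose that $D=\mathcal A(M)+Ms_4\le1$. There is an event $\mathcal G$, determined by $Y_1,\dots,Y_n$, such that $\mathbb P(\mathcal G^c)\le CD$, $V\ge I/8$ on $\mathcal G$, and*
$$\mathbb E(J_\varepsilon-1)1_{\mathcal G}\le C\big(D+(D/\varepsilon)^{12}\big)\qquad(D\le\varepsilon\le1).$$

*Proof.* For a fixed symmetric matrix $A$ we have $\mathbb E(\operatorname{tr}A\Xi)^2\le\|A\|_{op}^2\delta^4s_4$. Put
$$\zeta(s)=\operatorname{tr}\big((\bar V+s\Gamma)^{-1}\Xi\big),\qquad 0\le s\le1 .$$
The matrix $(\bar V+s\Gamma)^{-1}$ and its derivative in $s$ have norm at most $16$. Since $\sup|\zeta|\le|\zeta(0)|+\int_0^1|\zeta'|$, we get $\mathbb E\sup\zeta^2\le C\delta^4s_4$. Define
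$$\mathcal G=\{\|\Xi\|_{HS}\le1/8,\ \sup|\zeta|\le1\}.$$
Then $\mathbb P(\mathcal G^c)\le CD$ and $V\ge I/8$ on $\mathcal G$. With $\bar H=\bar V+\varepsilon^2\Gamma$, on $\mathcal G$ we also have
$$\det H_\varepsilon\le e^{\zeta(\varepsilon^2)}\det\bar H\le e\det\bar H.$$

The quantity $J_\varepsilon-1$ is obtained from (9) by replacing $m(t)$ with the nonnegative function $m(t)-e^{-\langle Vt,t\rangle/2}$. By independence and by Jensen's inequality, respectively,
$$\mathbb E\,m(t)\le e^{-\mathbb EF(\langle Y,t\rangle)},\qquad\mathbb Ee^{-\langle Vt,t\rangle/2}\ge e^{-\langle\bar Vt,t\rangle/2}.$$
Hence $\mathbb E(J_\varepsilon-1)1_{\mathcal G}\le\sqrt e\,(\bar J-1)$, where
$$\bar J=\frac{(\det\bar H)^{1/2}}{(2\pi)^{k/2}}\int\exp\Big(-\mathbb EF(\langle Y,t\rangle)-\frac{\varepsilon^2}2\langle\Gamma t,t\rangle\Big)dt.$$

We use the Brascamp–Lieb inequality [8] in the geometric form of Ball [2]. If $u_i$ are finitely many unit vectors, $c_i>0$ and $\sum c_iu_iu_i^T=I$, then for all nonnegative integrable functions $f_i$
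$$\int_{\mathbb R^k}\prod_if_i(\langle z,u_i\rangle)^{c_i}dz\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{c_i}.$$

For each nonzero value $y$ of $Y$, put
$$w_y=\varepsilon^2\Big(\frac{\|y\|^2}{4\delta^4}\Big)^{3/4},\qquad n_y=\|\bar H^{-1/2}y\|,\qquad u_y=\frac{\bar H^{-1/2}y}{n_y},$$
$$\mu_y=(1+w_y)n_y^2,\qquad c_y=\mu_y\,\mathbb P(Y=y).$$
Since $\bar H=\mathbb E(1+w_Y)YY^T$, we have $\sum c_yu_yu_y^T=I$, and so $\sum c_y=k$. After the substitution $t=\bar H^{-1/2}z$, the integrand of $\bar J$ becomes $\prod_yf_y(\langle z,u_y\rangle)^{c_y}$, where
$$f_y(r)=\exp\Big(-\frac{F(n_yr)+w_yn_y^2r^2/2}{\mu_y}\Big).$$
Therefore
$$\bar J\le\prod_y\Big(\frac1{\sqrt{2\pi}}\int f_y\Big)^{c_y}.$$

The expression in parentheses is exactly the left-hand side in Lemma 4, with $\mu=\mu_y$ and $w=w_y$. The hypotheses of that lemma hold: by (12),
$$\mu_y\le8\|y\|^2\le32\delta^4\le M/115,\qquad\frac{\|y\|^2}{4\delta^4}\ge\frac{\mu_y}M,\qquad w_y\le1.$$
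Finally, $\sum c_y\mu_y\le64\,\mathbb E\|Y\|^4\le64\delta^4$. Thus
$$\ln\bar J\le C\delta^4\big(s_4+M^{-1}(D/\varepsilon)^{12}\big)\le C\big(D+(D/\varepsilon)^{12}\big).$$
For $\varepsilon\ge D$ the right-hand side is bounded, so it also bounds $\bar J-1$ up to a constant. ∎

**Lemma 6.** *Let $g_j$ be standard normal variables, independent of each other and of the pairs $(U_j,Y_j)$. Put $\tilde S=\sum\theta_j(U_j+g_jY_j)$. If $L=\delta^4s_4\le1$, then the total variation distance between the law of $\tilde S$ and $\Phi$ is at most $C(\delta^2s_3+L)$.*

*Proof.* Let $h:\mathbb R^k\to[0,1]$ be a Borel function, and put $f=h*\Phi_{\bar V}$ and $W=\sum\theta_jU_j$. Orthogonality of Hermite polynomials gives
$$\|\nabla^m(h*\Phi_H)(x)\|_{HS}\le8^{m/2}\sqrt{m!}\qquad(H\ge I/8).\tag{14}$$
It follows that
$$\big|h*\Phi_V(x)-f(x)-\tfrac12\langle\Xi,\nabla^2f(x)\rangle\big|\le C\|\Xi\|_{HS}^2 .$$
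If $\|\Xi\|_{HS}\le1/8$, this is Taylor's formula for $s\mapsto h*\Phi_{\bar V+s\Xi}(x)$, whose second derivative is $\frac14\langle\Xi\otimes\Xi,\nabla^4(h*\Phi_{\bar V+s\Xi})(x)\rangle$. Otherwise the left-hand side is at most $1+C\|\Xi\|_{HS}$, which suffices.

Given the pairs $(U_j,Y_j)$, the vector $\tilde S$ is Gaussian with mean $W$ and covariance $V$. By (13),
$$\mathbb Eh(\tilde S)=\mathbb Ef(W)+\frac12\sum_j\theta_j^2\,\mathbb E\langle Y_jY_j^T-\bar V,\nabla^2f(W)\rangle+O(L).$$

Let $U_j^*\sim\Phi_{I-\bar V}$ be independent of each other and of everything else. Put
$$W^*=\sum_j\theta_jU_j^*,\qquad W_j=W-\theta_jU_j,\qquad W_j^\circ=\sum_{i<j}\theta_iU_i+\sum_{i>j}\theta_iU_i^*.$$
Then $\mathbb Ef(W^*)=\int h\,d\Phi$ and $\mathbb E\|U_j^*\|^4\le3k^2\le3\delta^4$. Consider the tensors
$$T_1=\mathbb E\,Y\otimes Y\otimes U,\qquad T_2=\mathbb E\,U\otimes U\otimes U.$$
Since $\operatorname{cov}(U)\le I$, Bessel's inequality gives $\|T_1\|_{HS},\|T_2\|_{HS}\le\delta^2$.

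Expand $\nabla^2f(W)$ around $W_j$, and compare $\mathbb Ef(W)$ with $\mathbb Ef(W^*)$ by replacing one summand at a time. By (12), (14) and $k\le\delta^2$, the $j$-th remainder in each expansion is $O(\delta^4\theta_j^4)$. We obtain
$$\mathbb Eh(\tilde S)-\int h\,d\Phi=\sum_j\theta_j^3\Big(\frac12\langle T_1,\mathbb E\nabla^3f(W_j)\rangle+\frac16\langle T_2,\mathbb E\nabla^3f(W_j^\circ)\rangle\Big)+O(L).\tag{15}$$

Now apply the same replacement to the function $\langle A,\nabla^3f\rangle$, where $\|A\|_{HS}=1$. Exchanging $\theta_iU_i$ for $\theta_iU_i^*$ costs at most $C(\delta^2|\theta_i|^3+\delta^4\theta_i^4)$. Inserting the missing term $\theta_jU_j^*$ costs at most $Ck\theta_j^2$. Both $\sum|\theta_i|^3$ and $\theta_j^2$ are at most $\sqrt{s_4}$. Hence $\mathbb E\nabla^3f(W_j)$ and $\mathbb E\nabla^3f(W_j^\circ)$ differ from $\mathbb E\nabla^3f(W^*)$ by at most $C\sqrt L$ in Hilbert–Schmidt norm.

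Substituting $W^*$ for $W_j$ and $W_j^\circ$ in (15) therefore changes the sum by at most $C\delta^2\sqrt{s_4}\sqrt L=CL$. After this substitution the sum is $O(\delta^2s_3)$. ∎

The last two lemmas identify $\mathcal A(M)$ in terms of the Poisson law and in terms of $\Lambda(\theta)$.

**Lemma 7.** *Let $M>0$ and $\lambda=1/(4M)$. Then*
$$c\sum_j\min\{\theta_j^2,M\theta_j^4\}\le\mathcal A(M)\le C\Delta(\theta,\xi_\lambda),\qquad\sqrt M\,s_3\le C\big(\Delta(\theta,\xi_\lambda)+Ms_4\big).$$
*In particular, $\Delta(\theta,\xi_\lambda)\ge c\min\{1,M/n\}$.*

*Proof.* On $[\sqrt M,2\sqrt M]$ the integrand in $\mathcal A(M)$ is at least $e^{-4}(r^2-G(r))/M$. So the first inequality follows from (4). The last assertion follows from the first two inequalities, because one of the index sets $\{j:M\theta_j^2\le1\}$ and $\{j:M\theta_j^2>1\}$ carries at least half of $\sum\theta_j^2$.

Let $S$ be the weighted sum of independent copies of $\xi_\lambda$. Its characteristic function is
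$$\phi(t)=\exp\Big(\lambda\sum_j\big(e^{i\theta_jt/\sqrt\lambda}-1-i\theta_jt/\sqrt\lambda\big)\Big),\qquad\text{so that}\qquad|\phi(t)|^2=e^{-G(t\sqrt M)/M}.$$
Let $Z$ be standard normal, and let primes denote independent copies. The laws of $S-S'$ and $Z-Z'$ differ by at most $2\Delta(\theta,\xi_\lambda)$ on intervals. Hence, for every $T>0$,
$$\int_{\mathbb R}\big(|\phi(t)|^2-e^{-t^2}\big)e^{-t^2/(2T^2)}dt=\sqrt{2\pi}\,T\,\mathbb E\big(e^{-T^2(S-S')^2/2}-e^{-T^2(Z-Z')^2/2}\big)\le CT\Delta(\theta,\xi_\lambda).$$
The integrand on the left is nonnegative. Restricting it to $[0,T]$ and putting $r=t\sqrt M$ gives the upper bound for $\mathcal A(M)$.

Next put $\kappa=\frac13\sqrt M\sum\theta_j^3$, and note that $\kappa^2\le Ms_4$. The exponent in $\phi(t)$ equals $-t^2/2-i\kappa t^3+O(Ms_4t^4)$ for all $t$. The exponential function is $1$-Lipschitz on the left half-plane, so
$$\operatorname{Im}\phi(t)=-\kappa t^3e^{-t^2/2}+O\big(Ms_4(t^4+t^6)\big).$$
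Integrating against $te^{-t^2/2}/\sqrt{2\pi}$ yields $\mathbb ESe^{-S^2/2}=-c\kappa+O(Ms_4)$. The function $xe^{-x^2/2}$ is odd and has bounded variation, so the left-hand side is $O(\Delta(\theta,\xi_\lambda))$. ∎

**Lemma 8.** *One has*
$$c\,\Lambda(\theta)\le\sup_{M\ge1}\frac{\mathcal A(M)}M\le C\big(s_4+\Lambda(\theta)\big).$$

*Proof.* The upper bound uses the level-set argument of [13], [10] and [11]. Write $d=d_\theta$ and $\Lambda=\Lambda(\theta)$, and note that
$$4d(r)^2\le G(\pi r)\le\pi^2d(r)^2.$$
Replace $r$ by $\pi r$ in the definition of $\mathcal A(M)$. Where $d(r)\ge r/10$, (4) bounds the integrand by
$$CM^{-1}s_4r^4e^{-r^2/(25M)}\le CMs_4.$$

For $u\ge1$, put $E_u=\{r>0:d(r)<r/10,\ d(r)\le u\}$ and $h=1/(3\Lambda u)$. By the definition of $\Lambda$, every point of $E_u$ is at least $h$. If $r<r'$ lie in $E_u$, then $d(r'-r)\le2u$, so either $r'-r\le20u$ or $r'-r\ge h$. Thus $E_u$ meets each interval $[mh,(m+1)h)$ in a set of length at most $20u$, and it misses the one with $m=0$. Consequently,
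$$|E_u\cap[0,R]|\le60\Lambda u^2R.$$
Taking $u=l\sqrt M$, we see that the integral of $e^{-4d^2/M}$ over $\{r\le R:d(r)<r/10\}$ is at most
$$60\Lambda MR\sum_{l\ge1}l^2e^{-4(l-1)^2}.$$
This proves the upper bound.

For the lower bound, let $d(r)<r/10$. Then $r\ge1/2$, since otherwise $d(r)=r$. Put $M=(1+d(r))^2$, so that $1\le\sqrt M\le\pi r$. For $y\in[\pi r,\pi r+\sqrt M/10]$,
$$\sqrt{G(y)}\le\pi d(r)+\sqrt M/10\le\min\{4\sqrt M,\ y/5\}.$$
On this interval, therefore,
$$e^{-G(y)/M}-e^{-y^2/M}\ge e^{-16}(1-e^{-24/25}).$$
Taking $R=2\pi r$ gives $\mathcal A(M)\ge c\sqrt M/r$, that is, $\mathcal A(M)/M\ge c/(r(1+d(r)))$. ∎

## 3 Proofs of the main theorems

We first show that, for every isotropic $X$ with $\mathbb E\|X\|^4\le\delta^4$,
$$\Delta(\theta,X)\le C\big(\delta^2s_3+\delta^4s_4+\mathcal A(8000\delta^4)\big).\tag{16}$$

Suppose that $X$ has finite support, and let $D$ be as in Lemma 5. We claim that
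$$\Delta(\theta,X)\le C(\delta^2s_3+D).\tag{17}$$
We may assume that $D\le1$. The sum $\sum\theta_jX_j$ has the same law as $W+R$, where $W=\sum\theta_jU_j$ and $R=\sum e_j\theta_jY_j$. Condition on the pairs $(U_j,Y_j)$. Then $W$ is a constant, $R$ is a Rademacher sum, and $\tilde S-W$ has law $\Phi_V$.

On the event $\mathcal G$, apply Lemma 3 with $\sigma=D$ to the convex set $B-W$. Taking expectations and using (13) and Lemma 5, we find that for every $B\in\mathfrak B$
$$\big|\mathbb P(W+R\in B)-\mathbb P(\tilde S\in B)\big|\le\mathbb P(\mathcal G^c)+C\Big(\mathbb E\ell+D+\sum_{i:\,\varepsilon_i\ge D}\varepsilon_i\big(D+(D/\varepsilon_i)^{12}\big)\Big)\le CD.$$
Together with Lemma 6, this proves (17).

A general $X$ is the limit in $L^4$ of finitely supported vectors. After standardization these are isotropic and eventually have fourth moment at most $2\delta^4$. Apply (17) with $2\delta^4$ in place of $\delta^4$. Lower semicontinuity then gives (16).

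*Proof of Theorem 1.* Take $M=8000\delta^4$ and $\lambda=1/(4M)$, so that $c_0=1/32000$. Inequality (3) follows from (16) and Lemma 7. If $\delta^2\max|\theta_j|\le1$, then $\delta^4\theta_j^4\le\min\{\theta_j^2,M\theta_j^4\}$ for every $j$. In that case Lemma 7 also gives $\delta^4s_4\le C\Delta(\theta,\xi_\lambda)$. ∎

*Proof of Theorem 2.* The upper bound follows from (16) with $\delta^4=\mathbb E\|X\|^4\ge1$ and from Lemma 8.

For the lower bound, let $M\ge1$. Since $\mathbb E\xi_{1/(4M)}^4\le7M$, we have
$$\Delta(\theta,\xi_{1/(4M)})\le7MK_1(\theta).$$
By Lemma 7, $\mathcal A(M)\le CMK_1(\theta)$, and Lemma 8 gives $\Lambda(\theta)\le CK_1(\theta)$. Lemma 7 with $M=1$ gives first $s_4\le CK_1(\theta)$ and then $s_3\le CK_1(\theta)$. ∎

*Proof of Corollary 1.* In this proof the constants may depend on $\alpha$. We have $s_3=0$ and $s_4\le2/n$. By Theorem 2, it remains to decide when $n\Lambda(\theta)$ is bounded.

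Write $|x|_{\mathbb Z}=\operatorname{dist}(x,\mathbb Z)$ and $r=x\sqrt{n(1+\alpha^2)/2}$. Then
$$d_\theta(r)^2=\frac n2\big(|x|_{\mathbb Z}^2+|\alpha x|_{\mathbb Z}^2\big).$$

Let $\alpha$ be badly approximable and let $d_\theta(r)<r/10$. Then $\alpha x>1/2$, since otherwise $d_\theta(r)=r$. Let $q$ be an integer nearest to $x$. If $q=0$, then $|x|_{\mathbb Z}=x>1/(2\alpha)$. If $q\ge1$, then $q\le2x$ and
$$c/q\le|q\alpha|_{\mathbb Z}\le|\alpha x|_{\mathbb Z}+\alpha|x|_{\mathbb Z}.$$
In both cases $r\,d_\theta(r)\ge cn$. Hence $\Lambda(\theta)\le C/n$.

If $\alpha$ is rational, take $x$ to be its denominator. Then $d_\theta(r)=0$ and $n\Lambda(\theta)\ge c\sqrt n$.

If $\alpha$ is irrational and not badly approximable, take $x=q$ along a sequence with $q\to\infty$ and $q|q\alpha|_{\mathbb Z}\to0$. Choose $n$ divisible by four between $|q\alpha|_{\mathbb Z}^{-2}$ and $2|q\alpha|_{\mathbb Z}^{-2}$. For large $q$ we have $d_\theta(r)\le1<r/10$, and so
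$$n\Lambda(\theta)\ge\frac{c}{q|q\alpha|_{\mathbb Z}}\to\infty .\qquad∎$$

*Proof of Corollary 2.* Let $\theta$ be uniformly distributed on $S^{n-1}$. By [11, Lemma 4.1],
$$\mathbb P(s_3\ge t/n)\le Ce^{-ct^{2/3}},\qquad\mathbb P(s_4\ge t/n)\le Ce^{-c\sqrt t}.$$
So $s_3+s_4\le C\ln^2(1/\rho)/n$ outside a set of measure $\rho/2$.

We claim that $\Lambda(\theta)\le Cs_4$ outside a set of measure $Ce^{-cn}$. If $Ce^{-cn}\le\rho/2$, the corollary then follows from Theorem 2. Otherwise $\ln^2(1/\rho)\ge cn$ and it is trivial.

Write $\theta=g/\|g\|$ with $g$ standard Gaussian in $\mathbb R^n$, and put $\tilde G(t)=\sum\sin^2(g_jt)$. For $t\ge1$ we have $\mathbb E\sin^2(g_jt)>0.4$. By standard Gaussian concentration, Hoeffding's inequality and a union bound, the following hold with probability at least $1-Ce^{-cn}$:

- $\sqrt n/2\le\|g\|\le2\sqrt n$;
- at least $cn$ coordinates satisfy $1/2\le|g_j|\le1$;
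- $\tilde G\ge n/4$ on a $\frac18$-net of $[1,2\pi\sqrt n]$.

The function $\sqrt{\tilde G}$ is $\|g\|$-Lipschitz. On this event, therefore, $\tilde G(t)\ge cn\min\{t^2,1\}$ for $0\le t\le2\pi\sqrt n$. It follows that
$$d_\theta(r)\ge c\min\{r,\sqrt n\}\qquad(0<r\le n).$$

Now let $d_\theta(r)<r/10$. Then $G(\pi r)<\pi^2r^2/100$, and (4) forces $r^2\ge c/s_4$. Recall that $n\ge1/s_4$. If $r\le n$, then
$$r\,d_\theta(r)\ge c\min\{r^2,r\sqrt n\}\ge c/s_4.$$
If $r>n$, then $1/r<s_4$. This proves the claim. ∎
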